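\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{condition}[theorem]{Condition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\op}[1]{\mathcal{#1}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\supp}{supp}

\title{Multigrid solution in almost linear time of box-constrained optimization problems with periodic convolution operators of small width}
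\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study Tikhonov-regularized least-squares problems with box constraints for convolution operators on a periodic grid of $N$ points in a fixed dimension $d$. To the symbol of the Hessian we attach one integer $M$, its width, which counts at each scale the frequency cubes on which the symbol varies by more than a factor of two. Let $\beta$ be the regularization parameter, $\eps$ the accuracy, and $\ell\approx\log(N/(\beta\eps))$. We construct a multigrid preconditioner that inverts any principal minor of the Hessian in $N(M\ell)^{O(1)}$ operations, and a nonlinear multigrid method that solves the constrained problem itself in $N(M\ell)^{O(\log\log N)}$ operations. Both are deterministic and are analyzed in exact real arithmetic. They assume nothing about the data, the active set, or the relation between $\beta$ and the mesh size. The width is at most polylogarithmic in $1/\beta$ for Gaussian, stable and Mat\'ern blurs of any size, for almost every fixed finite kernel in two dimensions, and for ideal low-pass filters in one dimension. In contrast, for moving averages with $d=2,3$ the problem encodes every sparse linear program of size proportional to $N^{1-1/d}$.
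\end{abstract}

\section{Introduction}
Our goal is to find out when box constraints can be added to a regularized linear inverse problem at little extra cost. We consider
\begin{equation}\label{eq:prob}
\left\{\begin{array}{ll}
\text{minimize}& J_\beta(u)=\frac12\|\K u-y_d\|^2+\frac\beta2\|u\|^2,\\[3pt]
\text{subject to}& a\le u\le b,
\end{array}\right.
\end{equation}
where $u$ is a real function on the periodic grid $\Omega=\Z_n^d$ with $N=n^d$ points, $\K$ is a convolution with $\|\K\|\le1$, and $0<\beta\le1$. The bounds may be infinite or equal to each other, so $u$ can be confined to an arbitrary subdomain. Image deblurring, the backward heat equation and distributed elliptic control take this form when the coefficients are constant and the boundary conditions periodic.

Without the bounds, the fast Fourier transform (FFT) solves \eqref{eq:prob} in $O(N\log N)$ operations, however small $\beta$ is. With them, a step of a semismooth Newton method (SSNM) \cite{HIK} calls for the inverse of a principal minor of $\K^*\K+\beta I$. A step of an interior point method (IPM) calls for the inverse of the same operator plus a nonnegative diagonal. Neither matrix is a convolution.

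Dr\u{a}g\u{a}nescu \cite{Dr} built multigrid preconditioners for these minors, extending the unconstrained theory of \cite{DD}. For mesh size $h$ and an inactive set with a regular boundary, his two-grid method approximates the inverse with relative error $O(\sqrt h/\beta)$. Dr\u{a}g\u{a}nescu and Saraswat \cite{DS} reached $O(h/\beta)$ for piecewise constant controls, and Dr\u{a}g\u{a}nescu and Petra \cite{DP} treated IPM systems with smooth diagonals. These methods need only black-box access to a smoothing operator, and \cite{Dr} gives deblurring and time reversal as reasons for seeking such generality. However, they require a coarsest grid that is fine relative to $\beta$, and they do not bound the number of outer iterations for small $\beta$.

Preconditioners for the unreduced systems of elliptic control \cite{SU,PST,HH} also have bounds that depend on $\beta$ or on the active set. For \eqref{eq:prob} as a whole, the general bounds known to us are $O(\beta^{-1/2})$ FFTs per digit for accelerated gradient methods and about $\sqrt N$ linear solves for IPMs. Nearly linear algorithms exist for bound-constrained problems with a graph Laplacian \cite{CPW} and for linear programs of small treewidth \cite{DLY}. Both rely on a sparsity structure that a convolution need not have.

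We bound the cost in terms of a single feature of the symbol of the Hessian. At each scale, count the frequency cubes needed to cover the places where the symbol varies by more than a factor of two. The largest count is the \emph{width} $M$. For fixed $d$, in exact real arithmetic, and with $\ell\approx\log(N/(\beta\eps))$, we prove the following.
\begin{enumerate}
\item Every SSNM or IPM system can be solved to accuracy $\eps$ in $N(M\ell)^{O(1)}$ operations (Theorem~\ref{thm:linear}).
\item Problem \eqref{eq:prob} can be solved to accuracy $\eps$ in $N^{1+o(1)}$ operations whenever $M\ell=N^{o(1)}$. The box may be replaced by any separable convex penalty that is Lipschitz on its domain, such as an $\ell^1$ term (Theorem~\ref{thm:main}). This is our main result.
\item Smoothing alone is unlikely to suffice. For $d=3$, an almost linear algorithm for the $3\times3\times3$ moving average, or for convolution with one fixed hat function, would solve polynomially bounded sparse linear programs of size $m$ in $m^{3/2+o(1)}$ operations (Theorem~\ref{thm:hard}).
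\end{enumerate}
The symbol in the first two results need not be elliptic, of finite order, or continuous. Thus one algorithm covers Gaussian blurs, generic finite blurs in the plane, elliptic solution operators of any order, and band-limited data on the line.

The method majorizes the symbol by one that varies slowly. The corresponding operator is stable under a partition of unity, so it gives rise to local problems that inherit the constraints exactly. The two symbols are comparable except on few frequency cubes, and these frequencies form the coarse space.

Several ingredients are adapted from earlier work. Coarse spaces chosen from the singular frequencies of a symbol go back to Toeplitz multigrid \cite{FS}. Local copies of the unknown joined by a coarse variable appear in substructuring and auxiliary space methods \cite{Doh,Xu,KLM}, and our damping argument is of the kind used in \cite{TX}. The coarse solver is a deterministic variant of a theorem of Dong, Jiang, Lee, Padmanabhan and Ye \cite{DJLPY}, which we prove with inscribed ellipsoids \cite{TKE}. The reduction from linear programming is in the spirit of \cite{KZ,DKZ,Aug}.

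Section~\ref{sec:results} states the results and describes the two-grid construction, which is analyzed in Section~\ref{sec:twogrid}. Sections~\ref{sec:mg} and~\ref{sec:nonlinear} treat the multigrid preconditioner and the nonlinear method. Section~\ref{sec:examples} contains the examples and the reduction, and Section~\ref{sec:concl} some conclusions. The coarse solver is analyzed in Appendix~\ref{sec:app}.

\section{Problem formulation and main results}\label{sec:results}

\subsection{Notation and the width of a symbol}
The letters $C$ and $c$ denote positive constants that depend only on $d$ and may change from line to line. We assume $N\ge4$. Costs count operations on real numbers, including comparisons and elementary functions. All algorithms are deterministic. Norms and inner products are Euclidean, and $\G[u]=\ip{\G u}{u}$.

Frequencies $\xi\in\Z_n^d$ label the characters $e_\xi(x)=\exp(2\pi i\,\xi\cdot x/n)$, and $|\xi-\eta|$ is the periodic maximum distance. A \emph{symbol} is an even function $g$ of the frequency, given as a table, with $\kappa^{-1}\le g\le1$ for some $\kappa\ge2$. It defines a real symmetric operator by $\G e_\xi=g(\xi)e_\xi$. If $\K$ has the multiplier $\widehat K(\omega)$, sampled at $\omega=2\pi\xi/n$, then the Hessian of $\frac12J_\beta$ has
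\begin{equation}\label{eq:symbol}
g=\tfrac12\big(\beta+|\widehat K|^2\big),\qquad\kappa=2/\beta .
\end{equation}
For an accuracy $0<\eps\le1/2$ we put $\ell=\lceil\log_2(N\kappa/\eps)\rceil$.

\begin{definition}
For an integer $\rho\ge1$, a frequency $\xi$ is \emph{$\rho$-rough} if $g(\eta)>2g(\xi)$ for some $\eta$ with $|\eta-\xi|\le\rho$. The \emph{width} of $g$ is the least $M\ge1$ such that, for every $\rho$, the $\rho$-rough frequencies can be covered by $M$ cubes of radius $\rho$.
\end{definition}

\begin{proposition}\label{prop:examples}
Let $g$ be given by \eqref{eq:symbol}.
\begin{enumerate}
\item[(a)] Let $\Lambda(\omega)$ be $\|\omega\|^2$ or $\sum_i4\sin^2(\omega_i/2)$ on $[-\pi,\pi]^d$. If $|\widehat K|=\exp(-\tau\Lambda^{\alpha/2})$ or $|\widehat K|=(1+\tau\Lambda)^{-s}$, where $\tau,s>0$ and $0<\alpha\le2$, then $M\le C\log^d(2/\beta)$.
\item[(b)] Let $d=2$ and $q\ge2$. For almost every real kernel supported in $\{0,\dots,q-1\}^2$ with $\ell^1$ norm at most one, $M$ is bounded independently of $n$ and $\beta$.
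\item[(c)] Let $d=1$. If the circle splits into $q$ arcs on each of which $|\widehat K|$ is monotone, then $M\le Cq\log(2/\beta)$.
\end{enumerate}
\end{proposition}

The bound in (a) is uniform in the blur size $\tau$ and the order $s$. Part (c) includes every fixed finite filter, and the ideal low-pass filter with any cutoff. The proof is in Section~\ref{ssec:widths}.

\subsection{Main results}
Let $D:\Omega\to[0,\infty]$, and use the convention $0\cdot\infty=0$. We write $\G+D$ for the operator with the form $\G[u]+\sum_xD(x)u(x)^2$ on the functions supported in $\{D<\infty\}$, and we extend its inverse by zero. A principal minor corresponds to $D=0$ on the inactive set and $D=\infty$ elsewhere. Finite $D$ gives the IPM systems. For positive definite operators on the same space, the \emph{spectral distance} of \cite{DD} is
\[
d_\sigma(\op S,\op T)=\sup_{u\ne0}\big|\ln(\op S[u]/\op T[u])\big| .
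\]

\begin{theorem}\label{thm:linear}
Let $g$ be a symbol of width $M$. For every $D:\Omega\to[0,\infty]$ one can set up a symmetric operator $\op Z$ with
\[
d_\sigma\big(\op Z,(\G+D)^{-1}\big)\le\eps .
\]
The setup and each application of $\op Z$ take at most $N(M\ell)^C$ operations.
\end{theorem}

For the nonlinear problem we allow the following penalties.

\begin{condition}\label{cond}
For each $x$, the function $\phi_x$ is convex and $\lambda$-Lipschitz on a given closed interval containing $0$, is $+\infty$ outside that interval, and vanishes at $0$. Its value and a subgradient at a point of the interval can be computed in $O(1)$ operations.
\end{condition}

\begin{theorem}\label{thm:main}
Let $g$ be a symbol of width $M$, let the $\phi_x$ satisfy Condition~\ref{cond}, and put
\[
\op J(u)=\tfrac12\G[u]+\sum_x\phi_x(u(x)).
\]
For every $0<\delta\le1$ one can compute $u$ with $\op J(u)\le\min\op J+\eps\lambda^2$ in at most
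\[
N^{1+\delta}(M\ell)^{C\log(2/\delta)}
\]
operations. In particular $N(M\ell)^{C\log\log N}$ operations suffice, and the cost is $N^{1+o(1)}$ whenever $M\ell=N^{o(1)}$.
\end{theorem}

Let $u_0$ be the feasible point of \eqref{eq:prob} nearest to the origin. After a shift by $u_0$, the functional $\frac12J_\beta$ has the above form up to a constant, with linear $\phi_x$ and $\lambda\le\|\nabla J_\beta(u_0)\|$. Since $\G\ge\kappa^{-1}I$, the accuracy $\eps^2/(2\kappa)$ gives the following.

\begin{corollary}\label{cor:main}
If \eqref{eq:symbol} has width $M$, then a feasible $u$ within distance $\eps\|\nabla J_\beta(u_0)\|$ of the solution of \eqref{eq:prob} can be computed at the cost stated in Theorem~\ref{thm:main}. The cost is $N^{1+o(1)}$ for all data and bounds if $\log(1/(\beta\eps))=N^{o(1)}$ and $\K$ is as in Proposition~\ref{prop:examples}, with the kernel fixed in \textup{(b)} and $q$ fixed in \textup{(c)}.
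\end{corollary}

We turn to operators for which such a result is not to be expected. Let $\K_q$ be the moving average over $x+\{0,\dots,q-1\}^d$.

\begin{theorem}\label{thm:hard}
Let $d\in\{2,3\}$, let $q\ge3$ divide $n$, let $n\ge3q$, and let $\K$ be $\K_q$ or $\K_q^2$. Let $A$ have entries in $\{0,\pm1\}$ and at most $m\le cn^{d-1}$ rows, columns and nonzeros. Let $a'\le b'$ be vectors of bounds, possibly infinite. In $O(N)$ operations one can construct bounds $a\le b$ on $\Omega$ and points $z_j\in\Omega$ with the following properties.
\begin{enumerate}
\item[(i)] If $A\mathbf x=0$ and $a'\le\mathbf x\le b'$, then some $u$ with $a\le u\le b$ satisfies $\K u=0$ and $\|u\|\le n^C\|\mathbf x\|$.
\item[(ii)] If $a\le u\le b$, then the vector $\mathbf x_j=u(z_j)$ satisfies $a'\le\mathbf x\le b'$ and $\|A\mathbf x\|\le n^C\|\K u\|$.
\end{enumerate}
Each pair $(a(z),b(z))$ is $(0,0)$, $(-\infty,\infty)$, or one of the pairs $(a'_j,b'_j)$.
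\end{theorem}

\begin{remark}
Take $y_d=0$, and suppose that the system in (i) has a solution $\mathbf x^0$. An approximate minimizer as in Corollary~\ref{cor:main} then gives $\mathbf x$ within the bounds such that
\[
\|A\mathbf x\|\le n^C(\sqrt\beta+\eps)\|\mathbf x^0\|.
\]
Right-hand sides are represented by fixed variables. Linear programs with polynomially bounded integer data and radius reduce to this form with polylogarithmic overhead \cite{DKZ}. Hence a solver for \eqref{eq:prob} with cost $N^\alpha\ell^{O(1)}$ solves such programs, to inverse polynomial accuracy, in $m^{\alpha d/(d-1)}(\log m)^{O(1)}$ operations.

If every variable is either fixed or free, then \eqref{eq:prob} is a single SSNM system and $A\mathbf x=0$ is a general sparse linear system. For $d=3$, any $\alpha<4/3$ would give a subquadratic algorithm for polynomially conditioned systems, and we know of none; see \cite{Aug}. Finally, for $q=n/3$ the operator $\K_q^2$ discretizes convolution with one fixed tensor-product hat function. That operator maps $L^2$ to $H^2$, which is the smoothing property assumed in \cite{Dr}.
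\end{remark}

\subsection{The two-grid construction}\label{ssec:construction}
All levels use the same grid. Level $0$ is the original problem. As $j$ grows, the problems are posed on smaller patches and their symbols vary more slowly. Let $c_0\ge3$ be the absolute constant of Lemma~\ref{lem:coarse}, and put $\gamma=1-1/c_0$ and $N_j=N^{\gamma^j}$. For $j\ge1$ let
\[
\rho_j=\lceil n^{1-\gamma^j}\rceil,\qquad s_j=2\ell\lceil n/\rho_j\rceil,\qquad\text{so that}\quad \ell N_j^{1/d}\le s_j\le4\ell N_j^{1/d}.
\]
We may assume $6s_1\le n$. Otherwise $N\le\ell^C$, and we apply to the whole problem the polynomial-time methods used below on the last level.

\paragraph{Symbols.} Put $g_0=g$ and, for $j\ge1$,
\[
g_j(\xi)=\max_\eta 2^{-|\xi-\eta|/\rho_j}g(\eta),\qquad Z_j=\{\xi:\ g_j(\xi)>2g(\xi)\}.
\]
Let $\G_j$ be the operator with symbol $g_j$. The \emph{coarse space} $\op W_j$ consists of the real functions with spectrum in $Z_j$, and $\Pi_j$ is the orthogonal projector onto it.

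\paragraph{Patches.} Let $\nu_j$ be the $2\ell$-fold convolution of the uniform probability on $\{0,\dots,\lceil n/\rho_j\rceil-1\}^d$. It is supported in $[0,s_j]^d$. Cut $\Omega$ into boxes $R$ of side $s_j$, where the last box in each direction may be shorter. Let $x_R$ be the lower corner of $R$, and write $R[\alpha,\alpha']=x_R+[\alpha s_j,\alpha's_j)^d$. Define
\[
\theta_R=\nu_j*1_R,\quad\chi_R=\nu_j*1_{R[-1,2]},\quad\zeta_R=\nu_j*1_{R[-2,3]},\quad Q_R=R[-1,3],\quad Q_R^+=R[-2,4].
\]
The $\theta_R$ form a nonnegative partition of unity. The function $\chi_R$ equals $1$ on $\supp\theta_R$ and is supported in $Q_R$. The function $\zeta_R$ equals $1$ on $Q_R$ and is supported in $Q_R^+$.

The cubes $Q_R$ are the \emph{patches} of level $j$, and each has at most $(C\ell)^dN_j$ points. The only patch of level $0$ is $Q=Q^+=\Omega$, with $\zeta=1$. The \emph{children} of a patch $Q$ of level $j$ are the boxes $R$ of level $j+1$ whose $\theta_R$ does not vanish on all of $Q^+$. Their number $k$ satisfies
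\begin{equation}\label{eq:k}
k\le CN_j/N_{j+1},\qquad k^{c_0}\le CN_j .
\end{equation}

\paragraph{Local coarse variables.} Choose a maximal set $\Xi_j\subset Z_j$ whose points have mutual distances greater than $2\ell\rho_j$. If $Z_j$ is empty, take $\Xi_j=\{0\}$. For a box $R$ of level $j$, consider the real and imaginary parts of the functions
\[
\chi_R(x)\,P(x-x_R)\,e_\xi(x-x_R),\qquad\xi\in\Xi_j,\quad P\text{ a polynomial of degree at most }C_1\ell^2,
\]
where $C_1$ is fixed in Lemma~\ref{lem:rank}. Let the $r$ columns of $\Phi_R$ be an orthonormal basis of their span. On each level we take the $\Phi_R$ to be translates of one another.

Now fix a patch $Q$ of level $j$. Indexing blocks by its children, form the positive semidefinite matrix
\[
\Gamma=\big(\Phi_R^T\chi_R\,\Pi_{j+1}\G_j^{-1}\,\chi_{R'}\Phi_{R'}\big)_{R,R'} .
\]
Factor it as $\Gamma=TT^T$ with $T$ square, and let $T_R$ be the block rows of $T$. Note that $\|T_R\|^2=\|\Gamma_{RR}\|\le\kappa$. For $y\in\R^{kr}$ and $\mathbf v=(v_R)$, with each $v_R$ supported in $Q_R$, define
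\begin{equation}\label{eq:A}
\op A[\mathbf v,y]=\|y\|^2+\sum_R\G_{j+1}[v_R-\Phi_RT_Ry].
\end{equation}

\begin{theorem}\label{thm:twogrid}
There is a constant $c_1\ge1$, depending only on $d$, such that the following hold for every patch $Q$ of every level $j$.
\begin{enumerate}
\item[(i)] For each $u$ there is a $y$ with $\op A[(\chi_Ru)_R,y]\le c_1\G_j[u]$.
\item[(ii)] If $u=\sum_R\theta_Rv_R$ is supported in $Q$, then $\G_j[u]\le c_1\op A[\mathbf v,y]$ for all $y$.
\end{enumerate}
\end{theorem}

The constraints do not enter this statement. They will be respected because $\chi_Ru$ agrees with $u$ on $\supp\theta_R$, and because $\sum_R\theta_Rv_R$ is a convex combination at each point of $Q$. For this reason the geometry of the inactive set plays no role.

\section{Analysis of the two-grid construction}\label{sec:twogrid}
The definition of $g_j$ gives, for $j\ge1$,
\begin{equation}\label{eq:slow}
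g\le g_{j-1}\le g_j\le1,\qquad g_j(\xi)\le2^{|\xi-\eta|/\rho_j}g_j(\eta).
\end{equation}
The width is used only in the following lemma.

\begin{lemma}\label{lem:rank}
We have $|\Xi_j|\le M$, and hence $r\le CM\ell^{2d}$. If $C_1=C_1(d)$ is large enough, then for every box $R$ of level $j$,
\[
\|(I-\Phi_R\Phi_R^T)\chi_Rw\|\le(N\kappa)^{-1}\|w\|,\qquad w\in\op W_j .
\]
\end{lemma}
\begin{proof}
Write $\rho=\rho_j$. If $\xi\in Z_j$, there is an $\eta$ with $g(\eta)>2^{1+|\xi-\eta|/\rho}g(\xi)$. In particular $|\xi-\eta|<\rho(\ell-1)$. Join $\xi$ to $\eta$ along a shortest path by $\lceil|\xi-\eta|/\rho\rceil$ steps of length at most $\rho$. One of these steps increases $g$ by more than a factor of two, so it starts at a $\rho$-rough frequency. Thus $Z_j$ is covered by $M$ cubes of radius $\ell\rho$. Each of them contains at most one point of $\Xi_j$.

Every $\xi\in Z_j$ lies within $2\ell\rho$ of some $\xi'\in\Xi_j$. For $x=x_R+z\in Q_R$ we have
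\[
e_\xi(x)=e_\xi(x_R)\,e_{\xi'}(z)\,e^{i\varphi},\qquad\varphi=2\pi(\xi-\xi')\cdot z/n,
\]
and $|\varphi|\le C\ell\rho s_j/n\le C\ell^2$. For large $C_1$, the Taylor polynomial of degree $C_1\ell^2$ approximates $e^{i\varphi}$ within $2^{-2\ell}\le(N\kappa)^{-2}$. If $w=\sum_\xi w_\xi e_\xi$, then $\sum|w_\xi|\le\|w\|$. Summing over $\xi$ and taking real parts, we approximate $\chi_Rw$ from the range of $\Phi_R$ with pointwise error at most $(N\kappa)^{-2}\|w\|$. This implies the claim.
\end{proof}

\begin{lemma}\label{lem:local}
Let $j\ge1$, and let the sums run over any set of boxes of level $j$. Then
\[
\sum_R\G_j[\chi_Ru]\le C\G_j[u],\qquad\G_j[\zeta_Ru]\le C\G_j[u],\qquad\G_j\Big[\sum_R\theta_Rv_R\Big]\le C\sum_R\G_j[v_R].
\]
\end{lemma}
\begin{proof}
Let $h$ be $g_j$ or $1/g_j$, with operator $\op H$. Let $(\psi_R)$ be one of the three families of windows, so that $\sum_R\psi_R^2\le C$. We prove
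\begin{equation}\label{eq:loc}
\sum_R\op H[\psi_Ru]\le C\op H[u].
\end{equation}
The first two assertions are the case $h=g_j$. The third follows by taking adjoints in the case $h=1/g_j$, $\psi_R=\theta_R$.

Put $\rho=\rho_j$ and $t=\lceil n/\rho\rceil$. In one dimension, the average over $t$ points has a multiplier of modulus at most $n/(2t|\xi|)$, which is at most $1/2$ for $|\xi|\ge\rho$. Hence the multiplier of $\nu_j$ is at most $(N\kappa)^{-2}$ in modulus for $|\xi|>\rho$. Write $\psi_R=\psi_R'+\psi_R''$, where $\psi'_R$ contains the frequencies $|\xi|\le\rho$. Then $\|\psi''_R\|\le\sqrt N(N\kappa)^{-2}$, and there are at most $N$ boxes. So at every point
\[
\sum_R|\psi''_R|^2\le\kappa^{-1},\qquad\sum_R|\psi'_R|^2\le C .
\]
Since $\max h\le\kappa\min h$, the first bound gives $\sum_R\op H[\psi''_Ru]\le\op H[u]$.

Next cut the frequencies into boxes $\Delta$ of side $\rho$, again allowing a shorter last box, and split $u=\sum u_\Delta$ accordingly. The spectrum of $\psi'_Ru_\Delta$ lies in the $\rho$-neighborhood of $\Delta$. These neighborhoods have bounded overlap, and by \eqref{eq:slow} we have $h\le4\min_\Delta h$ on each of them. Therefore
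\[
\sum_R\op H[\psi'_Ru]\le C\sum_\Delta\big(\min_\Delta h\big)\sum_R\|\psi'_Ru_\Delta\|^2\le C\sum_\Delta\big(\min_\Delta h\big)\|u_\Delta\|^2\le C\op H[u].
\]
This proves \eqref{eq:loc}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:twogrid}]
Call $w\in\op W_{j+1}$ and $y$ \emph{matched} if $\Phi_R^T\chi_Rw=T_Ry$ for all children $R$. Equip $\op W_{j+1}$ with the inner product defined by $\G_j$. Then the map $w\mapsto(\Phi_R^T\chi_Rw)_R$, composed with its adjoint, equals $\Gamma=TT^T$. So this map and $T$ send their unit balls onto the same set. Hence every $w$ has a matched $y$ with $\|y\|^2\le\G_j[w]$, and every $y$ has a matched $w$ with $\G_j[w]\le\|y\|^2$.

For a matched pair put $f_R=\chi_Rw-\Phi_RT_Ry$. Lemma~\ref{lem:rank} gives
\begin{equation}\label{eq:err}
\sum_R\G_{j+1}[f_R]\le N(N\kappa)^{-2}\|w\|^2\le\G_j[w].
\end{equation}

(i) Take $w=\Pi_{j+1}u$ and a matched $y$ with $\|y\|^2\le\G_j[w]\le\G_j[u]$. Outside $Z_{j+1}$ we have $g_{j+1}\le2g\le2g_j$, so $\G_{j+1}[u-w]\le2\G_j[u]$. Since
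\[
\chi_Ru-\Phi_RT_Ry=\chi_R(u-w)+f_R,
\]
the claim follows from Lemma~\ref{lem:local} and \eqref{eq:err}.

(ii) Take a matched $w$ with $\G_j[w]\le\|y\|^2$, and put
\[
z_R=v_R-\chi_Rw=(v_R-\Phi_RT_Ry)-f_R .
\]
By \eqref{eq:err}, $\sum_R\G_{j+1}[z_R]\le2\op A[\mathbf v,y]$. Let $\zeta$ be the cutoff belonging to $Q$. On its support $\sum_R\theta_R\chi_R=1$, and $u=\zeta u$. Hence
\[
u=\zeta\Big(w+\sum_R\theta_Rz_R\Big).
\]
We remove $\zeta$ by Lemma~\ref{lem:local} on level $j$; for $j=0$ there is nothing to remove. We then use $\G_j\le\G_{j+1}$ and Lemma~\ref{lem:local} on level $j+1$:
\[
\G_j[u]\le C\Big(\G_j[w]+\sum_R\G_{j+1}[z_R]\Big)\le C\op A[\mathbf v,y].\qedhere
\]
\end{proof}

\begin{remark}\label{rem:setup}
The data of one level are computed once, in $N(M\ell)^C$ operations, without knowledge of $M$. The symbol $g_j$ is the solution of a shortest path problem on the frequency lattice. The set $\Xi_j$ is chosen greedily, and $\Phi_R$ comes from one orthonormalization. The block $\Gamma_{RR'}$ depends only on $x_R-x_{R'}$, so $O(r^2)$ FFTs give all blocks for all patches. The factor $T$ of one patch costs $O((kr)^3)$ operations. Once the kernel of $\G_j$ is known, its restriction to a patch with $S$ points is a multilevel Toeplitz matrix and can be applied in $O(S\log S)$ operations.
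\end{remark}

\section{Analysis of the multigrid preconditioner}\label{sec:mg}
We prove Theorem~\ref{thm:linear}. A problem of level $j$ consists of a patch $Q$ and a diagonal $D$ that is infinite outside $Q$. For a child $R$, let $D_R=\theta_RD$ on $Q_R$ and $D_R=\infty$ elsewhere. Then $\op B_R=\G_{j+1}+D_R$ is a problem of level $j+1$. Put
\[
\op A_D[\mathbf v,y]=\op A[\mathbf v,y]+\sum_R\sum_xD_R(x)v_R(x)^2 .
\]
For $v_R=\chi_Ru$ the added term equals $\sum_xD(x)u(x)^2$. For $u=\sum_R\theta_Rv_R$ it is at least that sum, by convexity. Theorem~\ref{thm:twogrid} therefore shows that
\begin{equation}\label{eq:aux}
\min\Big\{\op A_D[\mathbf v,y]:\ \sum_R\theta_Rv_R=u\Big\}\quad\text{is within a factor }c_1\text{ of }(\G_j+D)[u].
\end{equation}

For fixed $y$, the minimizer of $\op A_D$ is $v_R=H_R^*T_Ry$, where $H_R^*=\op B_R^{-1}\G_{j+1}\Phi_R$. The Cauchy--Schwarz inequality gives $\op B_R[H_R^*p]\le\|p\|^2$ for $p\in\R^r$. Let $H_R$ be any approximation with
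\begin{equation}\label{eq:H}
\op B_R[(H_R-H_R^*)p]\le\|p\|^2/(16k\kappa),\qquad p\in\R^r .
\end{equation}
Define the coarse matrix $\Sigma$ and the prolongation $Y$ by
\[
y^T\Sigma y=\op A_D[(H_RT_Ry)_R,y],\qquad Y=\sum_R\theta_RH_RT_R,
\]
and put
\[
\widetilde{\op A}[\mathbf v,y]=\sum_R\op B_R[v_R-H_RT_Ry]+y^T\Sigma y .
\]
If $H_R=H_R^*$, then $\widetilde{\op A}=\op A_D$. In general, $\widetilde{\op A}$ and $\op A_D$ are the squared norms of two vectors whose difference has squared norm
\[
2\sum_R\op B_R[(H_R-H^*_R)T_Ry]\le\|y\|^2/8\le\op A_D/8 .
\]
So the two forms agree within a factor of $4$.

Substitute $z_R=v_R-H_RT_Ry$. The minimum of $\widetilde{\op A}$ under the constraint in \eqref{eq:aux} becomes the minimum of $\sum_R\op B_R[z_R]+y^T\Sigma y$ subject to $\sum_R\theta_Rz_R+Yy=u$. This equals $\op S^{-1}[u]$, where
\begin{equation}\label{eq:S}
\op S=\sum_R\theta_R\op B_R^{-1}\theta_R+Y\Sigma^{-1}Y^T .
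\end{equation}
Thus the two-grid preconditioner satisfies $d_\sigma(\op S,(\G_j+D)^{-1})\le\ln(4c_1)$.

Let $j_{\max}$ be the first level with $N_j\le2$, so that $j_{\max}\le C\log\ell$. On that level we invert exactly, in $\ell^C$ operations per patch. On the other levels we define the multigrid preconditioner by \eqref{eq:S}, with each $\op B_R^{-1}$ replaced by the multigrid preconditioner of the child. Each level adds at most $\ln(4c_1)$ to the spectral distance.

Every problem in the recursion therefore has a preconditioner $\op Z_0$ at distance at most $\sigma=j_{\max}\ln(4c_1)$ from its inverse, and $e^{\sigma}\le\ell^C$. If $\op B$ is the operator of that problem, then $t$ damped Richardson steps apply the symmetric operator
\[
\big(I-(I-e^{-\sigma}\op Z_0\op B)^t\big)\op B^{-1}.
\]
They reduce the error in the energy norm by the factor $(1-e^{-2\sigma})^t$. With $t=\ell^C$ this achieves \eqref{eq:H}, so the preconditioners can be built from the last level upwards. On level $0$ the same iteration defines $\op Z$.

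It remains to count operations. By \eqref{eq:k}, the recursion contains at most $C^jN/N_j$ problems of level $j$, and $C^{j_{\max}}\le\ell^C$. Apart from the calls to the children, one application on level $j$ costs at most $N_j(M\ell)^C$ when $Y$ is kept in factored form. Hence the whole application for a problem of level $j$ costs at most $N_j(M\ell)^C$. Setting up that problem takes $r\ell^C$ applications for each child and $O((kr)^3)$ operations for the coarse matrices. Together with the local products this is again at most $N_j(M\ell)^C$. Summing over all problems and using Remark~\ref{rem:setup} proves Theorem~\ref{thm:linear}.\qed

\section{Analysis of the nonlinear multigrid method}\label{sec:nonlinear}
In the nonlinear case the local problems cannot be eliminated once and for all. Each of them is, however, a convex function of only $r$ coarse variables. The next lemma minimizes a sum of $k$ such functions, with an average number of evaluations per function that depends on $k$ only logarithmically.

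\begin{lemma}\label{lem:coarse}
There is an absolute constant $c_0\ge3$ with the following property. Let $2\le b_0\le B$ and $X=[-b_0,b_0]^r$. Let $\op Y\subset\R^{kr}$ be a ball about the origin with radius in $[1,B]$. Let $T_1,\dots,T_k$ be matrices with $\|T_iy\|\le b_0-1$ on $\op Y$, and let $h_1,\dots,h_k$ be convex functions on $X$. Suppose that an oracle, given $i$ and $p\in X$, returns an affine function $l$ with
\[
|l|\le B\ \text{ and }\ l\le h_i\ \text{ on }X,\qquad l(p)\ge h_i(p)-1/(8kB).
\]
Put $L=\log_2(2krB)$. Then
\[
F(y)=\tfrac12\|y\|^2+\sum_ih_i(T_iy)
\]
can be minimized over $\op Y$, with additive error at most $1/B$, using at most $k(rL)^{c_0}$ oracle calls and $(krL)^{c_0}$ other operations.
\end{lemma}

The proof is given in Appendix~\ref{sec:app}. There and on the last level we use the ellipsoid method \cite{BN} in the following form. Let a convex set in $\R^m$ lie in a ball of radius $R_1$. Suppose it contains a ball of radius $R_0$ on which a convex function exceeds its infimum over the set by at most $V$. Then a feasible $\tau$-minimizer is found in $O(m^2\log(2+R_1V/(R_0\tau)))$ steps. Each step uses one separating hyperplane, or one value and subgradient, and $O(m^2)$ other operations.

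\begin{proof}[Proof of Theorem~\ref{thm:main}]
A problem of level $j$ asks to minimize
\[
\op J(u)=\tfrac12\G_j[u]+\sum_x\phi_x(u(x))
\]
to some accuracy $\eps_j$. Here the $\phi_x$ satisfy Condition~\ref{cond} and force $u=0$ outside a patch $Q$. Rescaling $u$, we may assume $\lambda=1$. Put $B=N\kappa/\eps_j$. Then $\min\op J\ge-\kappa N/2$, and $\op J(u)\le0$ implies $\|u\|\le2\kappa\sqrt N$.

\emph{Step 1: the outer iteration.} We start at $0$ and accept only steps that decrease $\op J$. Let $u^0$ be the current iterate, with gap $\Delta=\op J(u^0)-\min\op J$. Then
\[
\op J(u^0+u)-\op J(u^0)=\tfrac12\G_j[u]+\sum_x\widetilde\phi_x(u(x)),
\]
where $\widetilde\phi_x(t)=\phi_x(u^0(x)+t)-\phi_x(u^0(x))+(\G_ju^0)(x)\,t$. These functions satisfy Condition~\ref{cond} with $\lambda\le B^C$. Consider the model
\[
\op M(\mathbf v,y)=\frac{c_1}2\op A[\mathbf v,y]+\sum_R\sum_x\theta_R(x)\widetilde\phi_x(v_R(x)).
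\]
If $\op M(\mathbf v,y)$ is finite, then $u=\sum_R\theta_Rv_R$ is supported in $Q$. Theorem~\ref{thm:twogrid}(ii) and Jensen's inequality at each point of $Q$ give
\[
\op J(u^0+u)-\op J(u^0)\le\op M(\mathbf v,y).
\]
Conversely, let $u^*$ be the optimal correction, and let $y^*$ be given for it by Theorem~\ref{thm:twogrid}(i). Put $t=c_1^{-2}$. Since $\widetilde\phi_x$ is convex and vanishes at $0$,
\[
\op M\big((t\chi_Ru^*)_R,ty^*\big)\le\frac{c_1^2t^2}2\G_j[u^*]+t\sum_x\widetilde\phi_x(u^*(x))=-t\Delta .
\]
So minimizing $\op M$ to accuracy $t\eps_j/2$ reduces the gap to at most $(1-t)\Delta+t\eps_j/2$. After $C\log B$ iterations the gap is at most $\eps_j$.

\emph{Step 2: minimizing the model.} For $p\in\R^r$ let
\begin{equation}\label{eq:h}
h_R(p)=\min_{\supp v\subset Q_R}\Big\{\tfrac12\G_{j+1}[v-\Phi_Rp]+c_1^{-1}\sum_x\theta_R(x)\widetilde\phi_x(v(x))\Big\}.
\end{equation}
Then
\[
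c_1^{-1}\min_{\mathbf v}\op M(\mathbf v,y)=F(y),\qquad F(y)=\tfrac12\|y\|^2+\sum_Rh_R(T_Ry).
\]
Up to a constant, \eqref{eq:h} is a problem of level $j+1$. Each of its penalties is linear, or is a linear function plus a positive multiple of a shifted and rescaled original penalty. Evaluating it therefore still costs $O(1)$ operations.

Let $v(p)$ be the minimizer in \eqref{eq:h}. Comparison with $v=0$ gives $\|v(p)\|\le B^C(1+\|p\|)$. The function $h_R$ is convex and differentiable, with
\[
\nabla h_R(p)=\Phi_R^T\G_{j+1}(\Phi_Rp-v(p)).
\]
Since $F$ is $1$-strongly convex, its minimizer has norm at most $\|\nabla F(0)\|\le B^C$. We take $\op Y$ to be a ball of this radius and choose $b_0\le B^C$ accordingly. On $X$ the functions $h_R$ and their gradients are then bounded by $B^C$.

An $\eta$-minimizer in \eqref{eq:h} lies within $\sqrt{2\kappa\eta}$ of $v(p)$. It therefore gives $h_R(p)$ within $\eta$ and $\nabla h_R(p)$ within $\sqrt{2\kappa\eta}$. Lowering the resulting approximate tangent plane by its maximal possible error on $X$ gives the oracle of Lemma~\ref{lem:coarse}. The parameter of that lemma can be taken to be $B^C$, and $\eta=B^{-C}$ suffices for a larger $C$.

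The lemma yields an approximate minimizer $y$. One more solve of \eqref{eq:h} for each child yields $\mathbf v$. Altogether, Steps 1 and 2 solve the given problem with at most $k(r\log B)^C$ problems of level $j+1$, whose accuracies satisfy
\[
N\kappa/\eps_{j+1}\le(N\kappa/\eps_j)^C .
\]

\emph{Step 3: the cost.} It suffices to treat $\delta\ge1/\log_2N$, since smaller $\delta$ only weakens the bound. We shall stop at a level $j_{\max}\le C\log(2/\delta)\le C\log\ell$. Consequently $\log B\le C^{j}\ell\le\ell^C$ on all levels.

On the last level we use the ellipsoid method. We first cut the intervals down to $[-2\kappa\sqrt N,2\kappa\sqrt N]$, remove the fixed variables, and rescale the remaining intervals to unit length. This costs at most $\ell^CN_{j_{\max}}^{c_2}$ operations for an absolute constant $c_2$. We choose $j_{\max}$ as the least $j\ge1$ with $c_2\gamma^j\le\delta$, so that $N_{j_{\max}}^{c_2}\le N^\delta$.

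Let $W_j$ be the maximal cost of a problem of level $j$. By Lemmas~\ref{lem:rank} and~\ref{lem:coarse}, Remark~\ref{rem:setup} and \eqref{eq:k},
\[
W_j\le(M\ell)^C\big(kW_{j+1}+N_j+k^{c_0}\big),\qquad\text{hence}\qquad\frac{W_j}{N_j}\le(M\ell)^C\Big(\frac{W_{j+1}}{N_{j+1}}+1\Big).
\]
Thus $W_0\le N^{1+\delta}(M\ell)^{C\log(2/\delta)}$. The last two assertions of the theorem follow by taking $\delta=1/\log_2N$, and by letting $\delta\to0$ slowly.
\end{proof}

\section{Examples and a limitation}\label{sec:examples}

\subsection{Operators of small width}\label{ssec:widths}
\begin{proof}[Proof of Proposition~\ref{prop:examples}]
Regard $g$ as a function of $\omega$. Suppose that $\ln g$ has local Lipschitz constant at most $A/\dist(\omega,S)$, where $S$ is a finite nonempty set and $A\ge1$. Then the $\rho$-rough frequencies lie within $CA\rho$ of $nS/(2\pi)$. Hence
\begin{equation}\label{eq:crit}
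M\le|S|(CA)^d .
\end{equation}

(a) Write $|\widehat K|=e^{-\psi}$. Since $\|\omega\|\|\nabla\Lambda\|\le C\Lambda$, in both cases $\|\omega\|\|\nabla\psi\|\le C\psi$. Therefore
\[
\|\omega\|\|\nabla\ln g\|\le C\psi\min(1,e^{-2\psi}/\beta)\le C\log(2/\beta),
\]
and \eqref{eq:crit} applies with $S=\{0\}$.

(b) For $\omega\notin\{0,\pi\}^2$, the real-linear map from kernels to $\widehat K(\omega)\in\mathbb C$ is onto. By the parametric transversality theorem, for almost every kernel all zeros of $\widehat K$ outside these four points are nondegenerate. Almost every kernel is also nonzero at the four points. The zero set $S$ is then finite, and $|\widehat K(\omega)|$ is at least a constant times $\dist(\omega,S)$. If there are no zeros, we let $S$ be any one point. Now $\|\nabla\ln g\|\le2\|\nabla\widehat K\|/|\widehat K|$, so \eqref{eq:crit} applies with $A$ depending only on the kernel.

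(c) The total variation of $\ln g$ is at most $2q\ln\kappa$. Take a maximal set of $\rho$-rough frequencies with mutual distances greater than $2\rho$. The intervals of radius $\rho$ about them are disjoint, and each carries variation at least $\ln2$. The doubled intervals cover all $\rho$-rough frequencies.
\end{proof}

\subsection{Moving averages}
We prove Theorem~\ref{thm:hard}. Call a coordinate value \emph{inner} if it lies in $\{q,\dots,n-1\}$, and \emph{outer} otherwise. A point of $\Omega$ is \emph{inner}, a \emph{port}, or a \emph{corner} if it has no, one, or more than one outer coordinate, respectively. A \emph{line} is an axis-parallel line whose fixed coordinates are inner. It has $q$ ports, one for each residue modulo $q$, and every port lies on exactly one line. Let $x^{(i)}$ be the point obtained by reducing the $i$th coordinate of $x$ modulo $q$. Consider the relations
\begin{equation}\label{eq:rel}
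\sum_{\text{ports }z\text{ of a line}}u(z)=0\ \text{ for each line},\qquad u(x)=\sum_{i=1}^du(x^{(i)})\ \text{ for each inner }x.
\end{equation}

\begin{lemma}\label{lem:kernel}
Let $u$ vanish at the corners. If \eqref{eq:rel} holds, then $\K u=0$. In general, each relation in \eqref{eq:rel} holds with an error of at most $n^C\|\K u\|$.
\end{lemma}
\begin{proof}
The multiplier of $\K$ vanishes exactly when some $\xi_i$ is a nonzero multiple of $n/q$. Its other values have modulus at least $(2/n)^{2d}$. So $\ker\K=\sum_iV_i$, where $V_i$ consists of the functions that are $q$-periodic with mean zero in direction $i$. Moreover $\dist(u,\ker\K)\le n^C\|\K u\|$.

If \eqref{eq:rel} holds, then $u$ is the sum over all lines of the periodic extensions of its port values. Each summand lies in some $V_i$, so $\K u=0$.

For the second claim put $(\pi_iu)(x)=u(x^{(i)})$. These operators commute, and $I-\pi_i$ annihilates $V_i$. Consider the value of $\prod_i(I-\pi_i)u$ at an inner point, and the sum of $\prod_{i\ne i_0}(I-\pi_i)u$ over the ports of a line in direction $i_0$. Both functionals vanish on $\ker\K$ and have norm at most $2^dq$. When $u$ vanishes at the corners, they are exactly the residuals of \eqref{eq:rel}.
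\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
\emph{Step 1: a circuit.} We replace $A\mathbf x=0$ by a graph of size $O(m)$ and degree at most three, with an unknown $t_e$ on each edge. Each vertex carries at most two equations. Each equation says that the unknowns on some of the edges at that vertex add up to zero.

The equation $t_1+t_2+t_3=0$ performs additions. The pair $t_1+t_2=t_1+t_3=0$ makes copies and changes signs. Chains of such vertices evaluate the rows of $A$, and the equation $t_1=0$ sets the results to zero. Unused edges end at vertices without equations. Each $\mathbf x_j$ is the unknown of an edge of its own.

Next subdivide every edge three times by copying vertices. Each of them passes the value on through $t_2=t_3$, and its remaining edge ends at a new leaf. The graph is now bipartite, with sides numbered $1$ and $2$. It also has a proper edge coloring with colors $1,2,3$: color the edges at the original vertices first, and then complete each subdivided edge.

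A solution of $A\mathbf x=0$ extends to a solution of the circuit with $|t_e|\le m\|\mathbf x\|$. Conversely, residuals of size $\eta$ in the circuit give $\|A\mathbf x\|\le n^C\eta$.

\emph{Step 2: the embedding.} Split the residues modulo $q$ into classes $S_1,S_2,S_3$, each with at least $\lfloor q/3\rfloor$ elements. Since $n\ge3q$, each class contains at least $cn$ disjoint pairs of congruent inner values. We shall declare certain ports \emph{open} and certain inner points \emph{junctions}. We impose $u=0$ at all corners, all junctions and all ports that are not open. The remaining points are unconstrained for now.

Let $d=2$. Give each vertex on side $i$ its own pair of congruent rows of class $S_i$, one row for each of its equations. Give each edge of color $i$ its own column of class $S_i$. On the row of an equation, open the ports at the residues of the columns of its edges. These residues are distinct because the coloring is proper. On the column of an edge, open the two ports at the residues of its end vertices. These are distinct because the graph is bipartite. The junctions are the crossings of the row of an equation with the columns of its edges.

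By \eqref{eq:rel}, the two open ports of the column of $e$ carry opposite values. We call them $t_e$ on side $1$ and $-t_e$ on side $2$. At a junction, the row port and the column port are opposite. The relation for the row is then exactly the equation assigned to it.

Let $d=3$, and let $c'$ be a small constant. Use at most $c'n$ planes $x_3=\text{const}$ of class $S_i$ for the vertices on side $i$, with at most $c'n$ vertices in each plane. In its plane, each vertex receives its own pair of lines in direction $1$, whose coordinates $x_2$ are congruent and of class $S_1$. Assign to each edge $e$ of color $i$ an inner value $x_1^e$ of class $S_i$, in such a way that edges touching a common plane receive different values. An edge conflicts with at most $6c'n$ others, so this can be done greedily in $O(n)$ operations per edge. At most $c'n$ edges share a value $x_1^e$, and we give them distinct inner values $x_2^e$ of class $S_2$.

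If the ends of $e$ lie in the planes $x_3$ and $x_3'$, we replace the column of the two-dimensional construction by the three lines
\[
(x_1^e,\cdot,x_3),\qquad(x_1^e,x_2^e,\cdot),\qquad(x_1^e,\cdot,x_3').
\]
Different edges use different lines. On the middle line, open the ports at the residues of $x_3$ and $x_3'$. On each of the other two, open the ports at the residue of $x_2^e$ and at the $x_2$-residue of the adjacent vertex. On the line of an equation, open the ports at the residues $x_1^e$ of its edges. The junctions are the two bends of each path, and the crossings of a path with the lines of the equations that contain its edge.

The third line through a junction has no open port. Indeed, the lines used in direction $1$ have $x_2$ of class $S_1$, while those used in direction $3$ have $x_2$ of class $S_2$. Each junction therefore makes two ports opposite. The end ports of the path carry $t_e$ and $-t_e$, and the rest is as for $d=2$.

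\emph{Step 3: conclusion.} Let $z_j$ be the port that carries $t_e=\mathbf x_j$, and impose $a'_j\le u(z_j)\le b_j'$. A solution of the circuit determines the port values, and \eqref{eq:rel} then determines $u$, which vanishes at the junctions. Lemma~\ref{lem:kernel} gives (i). For any $u$ within the bounds, the same lemma shows that the circuit equations hold with residuals at most $n^C\|\K u\|$. This gives (ii).
\end{proof}

\section{Conclusions}\label{sec:concl}
For periodic convolutions of small width, box constraints raise the cost of a regularized inverse problem only by a subpolynomial factor, even when $\beta$ and $\eps$ are exponentially small in a power of $\log N$. The regularity of the inactive set and the fineness of a coarsest grid, on which the estimates of \cite{Dr,DS} depend, play no role for these operators. Moving averages indicate that a smoothing property alone does not lead to the same conclusion.

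The results have limits. They use translation invariance and exact arithmetic. The exponents are large, and we have not implemented the methods. We also do not classify all convolutions, since large width need not imply hardness: a finite blur along one coordinate axis splits into one-dimensional problems covered by Proposition~\ref{prop:examples}(c). The main case that we leave open is that of symbols vanishing on a curved hypersurface, such as the out-of-focus blur.

\appendix
\section{The coarse solver}\label{sec:app}
In this appendix all constants are absolute. For an ellipsoid $E$, let $\lambda\cdot E$ be its dilation about its center. Let $\dist(E,E')$ be the least $\ln\lambda$, $\lambda\ge1$, such that $E'\subset\lambda\cdot E$ and $E\subset\lambda\cdot E'$. Write $E=x+S\mathbb B$ and $E'=x'+S'\mathbb B$, where $\mathbb B$ is the unit ball and $S,S'$ are symmetric positive definite. Comparing support functions shows that the first inclusion means
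\begin{equation}\label{eq:incl}
|\ip{x'-x}{a}|+\|S'a\|\le\lambda\|Sa\|\qquad\text{for all }a .
\end{equation}
The triangle inequality for $\dist$ follows at once. Also, if $E=\mathbb B$ and $\dist(E,E')\le\ln\lambda$, then $\|S'a\|\ge\|a\|/\lambda$. Hence
\begin{equation}\label{eq:close}
\|x'\|\le\lambda-\lambda^{-1},\qquad\text{and}\qquad E'\supset\tfrac12\mathbb B\ \text{ if }\lambda\le1.1 .
\end{equation}

\begin{lemma}\label{lem:mid}
The convex hull of $E\cup E'$ contains an ellipsoid $\overline E$, centered at the midpoint of their centers, with
\[
\ln\vol\overline E\ge\tfrac12\big(\ln\vol E+\ln\vol E'\big)+c\min\big(1,\dist(E,E')^2\big).
\]
\end{lemma}
\begin{proof}
By affine invariance we may take $E=\mathbb B$ and $E'=x+S\mathbb B$. Let the half-space $\{\ip az\le\alpha\}$ contain both ellipsoids. Its slacks at their centers satisfy $s=\alpha\ge\|a\|$ and $s'=\alpha-\ip ax\ge\|Sa\|$. The slack $\bar s=(s+s')/2$ at the midpoint therefore satisfies
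\[
\bar s\ge\tfrac12\|(I+S)a\|,\qquad\bar s^2=ss'+\tfrac14(s-s')^2\ge\ip{(S+\tfrac14xx^T)a}{a}.
\]
So the hull contains the two ellipsoids about $x/2$ with matrices $\frac12(I+S)$ and $(S+\frac14xx^T)^{1/2}$. Their log-volumes exceed the mean of those of $E$ and $E'$ by
\[
\sum_i\ln\cosh(\tfrac12\ln s_i)\qquad\text{and}\qquad\tfrac12\ln\big(1+\tfrac14x^TS^{-1}x\big),
\]
where the $s_i$ are the eigenvalues of $S$. If the larger gain $\eta$ is below a small constant, then $\|S-I\|+\|x\|\le C\sqrt\eta$. By \eqref{eq:incl}, $\dist(E,E')\le C\sqrt\eta$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:coarse}]
For each $i$ we keep a function $m_i\le h_i$ on $X$. It is the maximum of some of the affine functions returned by the oracle, starting with one of them. Thus $|m_i|\le B$ on $X$, and $m_i$ is $B$-Lipschitz. Put
\[
P_i=\{(p,t):\ p\in X,\ m_i(p)\le t\le B+3\},\qquad F_-=\min_{y\in\op Y}\Big(\tfrac12\|y\|^2+\sum_im_i(T_iy)\Big)\le\min_{\op Y}F .
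\]
A \emph{configuration} consists of $y\in\op Y$ and ellipsoids $E_i\subset P_i$ with centers $(T_iy,t_i)$. For a parameter $\mu>0$ define
\[
V=\tfrac12\|y\|^2+\sum_it_i,\qquad\Psi=V/\mu-\sum_i\ln\vol E_i,
\]
and let $\Psi^*$ be the infimum of $\Psi$ over all configurations.

Put $\Theta=C_2krL$, with $C_2$ large. For $1/(8B\Theta)\le\mu\le kB$ we claim that
\begin{equation}\label{eq:psi}
\sum_i\ln\vol E_i\le\Theta,\qquad|\Psi^*-F_-/\mu|\le\Theta .
\end{equation}
The first bound holds because $P_i$ lies in a cube of side $CB$. Together with $V\ge F_-$ it gives the lower bound for $\Psi^*$. For the upper bound take the minimizer $y$ that defines $F_-$. Put $\mu'=\min(\mu,1)$ and $t_i=m_i(T_iy)+\mu'$, and use balls of radius $\mu'/(2B)$.

\emph{The algorithm.} We work in phases, starting with $\mu=kB$ and halving $\mu$ after each phase. The last phase is the first one with $4\Theta\mu\le1/B$. So there are $O(L)$ phases, and \eqref{eq:psi} holds in all of them.

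At the start of a phase, and after each change of a polytope, we compute a configuration with $\Psi\le\Psi^*+\tau$, where $\tau$ is a small constant. With $E_i=x_i+S_i\mathbb B$, this is a convex program in $(y,t_i,S_i)$, since a facet $\ip az\le\alpha$ of $P_i$ gives the constraint $\ip a{x_i}+\|S_ia\|\le\alpha$. The feasible set contains a ball of radius $2^{-CL}$ about the point $y=0$, $t_i=B+3/2$, $S_i=I/4$. Its diameter, and the excess of $\Psi$ over $\Psi^*$ on that ball, are at most $2^{CL}$. The ellipsoid method therefore solves the program in time polynomial in $k$, $r$, $L$ and the number of facets.

To \emph{test} the index $i$, we call the oracle at the $p$-components of the $2(r+1)$ points $x_i\pm\frac12S_ie$, where $e$ runs over the coordinate vectors. If $l(p)>t$ at one of these points $(p,t)$, we add that function $l$ to $m_i$. We call this a \emph{cut}. Otherwise the test is \emph{passed}. In that case $t\ge h_i(p)-1/(8kB)$ at all test points, and by convexity on their convex hull.

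An index is \emph{certified} if its most recent test in this phase was passed and its current center lies in the hull of those test points. We test uncertified indices until none is left, which ends the phase.

\emph{Accuracy.} At the end of a phase, \eqref{eq:psi} gives $V\le F_-+3\Theta\mu$. Since all indices are certified,
\[
F(y)\le V+1/(8B)\le F_-+4\Theta\mu .
\]
After the last phase this is the required accuracy. It also shows that $\min F-F_-\le8\Theta\mu$ at the start of each later phase. The same bound holds at the start of the first phase, because $F(0)-F_-\le3kB$. Within a phase the polytopes shrink, so $\Psi^*$ does not decrease. By \eqref{eq:psi} its total increase is at most $10\Theta$.

\emph{The number of cuts.} Number the configurations of a phase by $s=0,1,\dots$, with ellipsoids $E_i^s$ and infima $\Psi^*_s$. For $s<s'$, both configurations are admissible for the polytopes at time $s$. Average their centers and apply Lemma~\ref{lem:mid} for each $i$. The result is again admissible at time $s$, and $V$ is convex. Therefore
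\begin{equation}\label{eq:move}
c\sum_i\min\big(1,\dist(E_i^s,E_i^{s'})^2\big)\le\tfrac12(\Psi^*_{s'}-\Psi^*_s)+\tau .
\end{equation}
A cut for the index $i$ excludes a point of $\frac12\cdot E_i^s$ from $E_i^{s+1}$. By \eqref{eq:close}, $\dist(E_i^s,E_i^{s+1})\ge\ln1.1$. For small $\tau$, \eqref{eq:move} then shows that each cut raises $\Psi^*$ by a constant. Hence a phase has $s_{\max}\le C\Theta$ cuts.

\emph{The number of passed tests.} Suppose that $i$ passes a test at time $s$ and is next tested at time $s'$. The hull of the test points contains $(2\sqrt{r+1})^{-1}\cdot E_i^s$, but it does not contain the center of $E_i^{s'}$. By \eqref{eq:close},
\[
\dist(E_i^s,E_i^{s'})\ge c/\sqrt r .
\]
The interval $[s,s']$ is a union of $O(L)$ dyadic intervals. By the triangle inequality, $E_i$ moves by at least $c/(\sqrt rL)$ between the endpoints of one of them. Different passed tests of the same index give different dyadic intervals.

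Summing \eqref{eq:move} over the dyadic subintervals of $[0,s_{\max}]$ of one length gives at most $5\Theta+\tau s_{\max}\le C\Theta$. There are $O(L)$ lengths. So at most $C\Theta rL^3$ passed tests are followed by another test of the same index, and at most $k$ are not.

Altogether there are at most $k(rL)^C$ oracle calls. The number of facets and the number of convex programs are at most $(krL)^C$, which gives the bound on the other operations.
\end{proof}

\end{document}
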